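# Dimension-Free Semi-supervised Learning of Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give semi-supervised algorithms for two-sided disjunctions whose label complexity depends neither on the number of variables nor on how often the irrelevant variables occur. With $k$ irrelevant variables and $T$ connected groups of positive indicators, the optimal $\Theta((k+T)/\epsilon)$ labels suffice in time $2^k\cdot\mathrm{poly}$, and $O(T/\epsilon)+\tilde O(k^{4/3}/\epsilon)$ labels suffice in polynomial time. Both results hold for every distribution. We also show that lowering the exponent $4/3$ is equivalent to improving the approximation ratio for sample-efficient agnostic learning of disjunctions.

## 1. Introduction

When examples are cheap and labels are costly, one would like the number of labels to reflect the structure of the data rather than its dimension. Balcan & Blum (2005; 2010) formalized this by assuming that the target is *compatible* with the distribution. Their basic bound is about $\Lambda/\epsilon$ labels, where $\Lambda=\log_2|C_{D,\chi}(\epsilon)|$ and $C_{D,\chi}(\epsilon)$ is the set of nearly compatible hypotheses.

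Two-sided disjunctions are a test case for efficient algorithms in this model (Blum & Balcan, 2007). Each example contains positive indicators or negative indicators, but never both. Up to $k$ further variables, the *non-indicators*, may occur anywhere. Balcan, Berlind, Ehrlich & Liang (2013) gave a polynomial-time improper learner that uses
$$\frac1{\epsilon_0}\log\frac k\delta+\frac{k+\Lambda}{\epsilon}\log\frac{k+\Lambda}{\delta}\tag{1}$$
labels, where $\epsilon_0$ is the probability of the rarest non-indicator. They also gave a proper learner that runs in time $3^k\cdot\mathrm{poly}$ and has the same dependence on $\epsilon_0$. The first term of (1) is unbounded even for $k=1$. The second is at least linear in the number $n$ of variables, since we show that $\Lambda/\epsilon\ge n/2$ always.

In this paper we remove both $\epsilon_0$ and $\Lambda$. Let $T$ be the number of connected components that the positive indicators form in the co-occurrence graph of the unlabeled data. Both $k$ and $T$ are at most $\Lambda$, and they can stay constant while $\Lambda$ grows linearly with $n$. Our first algorithm runs in time $2^k\cdot\mathrm{poly}$ and uses $O((k+T+\log\frac1\delta)/\epsilon)$ labels, which is optimal. Our main algorithm runs in polynomial time for every $k$ and uses
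$$O\!\left(\frac{k+T+\log\frac1\delta}{\epsilon}\right)+\min\left\{\frac2{\epsilon_0}\ln\frac k\delta,\ \ \tilde O\!\left(\frac{k^{4/3}+k^{1/3}\log\frac1\delta}{\epsilon}\right)\right\}\tag{2}$$
labels. Here $\tilde O$ hides logarithms of its argument only, so (2) is free of $n$. Up to constants, (2) is never worse than (1), and it stays bounded as $\epsilon_0\to0$. Both algorithms output disjunctions.

We do not close the gap between $k$ and $k^{4/3}$ in polynomial time. We prove instead that the best exponent is exactly one more than the best exponent in the approximation ratio for sample-efficient agnostic learning of disjunctions.

**Discussion:** Balcan et al. (2013) observed that the non-indicators form a vertex cut between the two kinds of indicators. Their algorithms search for this cut among variables seen in labeled examples, which is where $\epsilon_0$ enters.

We instead delete a *minimum* cut between the variables seen with opposite labels, and this cut may be quite wrong. It can miss non-indicators, and it can contain a well-connected indicator whose removal breaks one component into nearly $n$ pieces. We show that both defects can be repaired. Missed non-indicators spoil at most $k$ pieces, and a compression argument bounds the harm they do. The pieces created by deleting an indicator are all adjacent to it, so a single bit restores them together. What remains is to learn a slightly noisy disjunction of $k+1$ features.

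**Related work:** The closest work is Balcan et al. (2013). Their proof of (1) allows $\Lambda$ to be replaced by the number of components of indicators, but it needs the $\epsilon_0$ term. The case without non-indicators is due to Balcan & Blum (2005).

Blum & Chawla (2001) introduced minimum cuts to semi-supervised learning. Small samples that detect all small cuts were studied by Kleinberg (2000) and Kleinberg et al. (2008). Feige & Mahdian (2006) obtained samples of size linear in $k$ for vertex cuts, and used cuts between sampled vertices to find balanced separators. We must also label the many pieces that the sample misses.

We use stable sample compression (Bousquet et al., 2020; see also Hanneke & Kontorovich, 2021) and the Red-Blue Set Cover algorithm of Chlamtáč et al. (2023). The link between that problem and agnostic learning appears in Awasthi et al. (2010). Those two papers give the best published polynomial-time ratio we know of for disjunctions on $d$ variables, about $d^{1/3}$. Diakonikolas et al. (2025) obtain smaller ratios in superpolynomial time.

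## 2. Preliminaries and Notation

Let $V$ be a set of $n$ variables. We view examples and monotone disjunctions as subsets of $V$, so a disjunction is positive on the examples it meets. The class $C$ consists of the $4^n$ pairs of monotone disjunctions. A pair is *compatible* with an example if exactly one of its members meets the example. For a distribution $D$, the set $C_{D,\chi}(\epsilon)$ contains the pairs that are incompatible with probability at most $\epsilon$.

The target is a pair $(P,N)$ of disjoint sets that is compatible with every example in the support of $D$. The label $\ell(x)$ is positive if $x$ meets $P$ and negative otherwise. The non-indicators are $Z=V\setminus(P\cup N)$, and $k\ge1$ is an upper bound on $|Z|$. We write $\epsilon_0=\min_{z\in Z}\Pr_D[z\in x]$ and allow $\epsilon_0=0$.

The learner receives a sample $U$ of $m_u$ unlabeled examples and an independent sample of $m_l$ labeled examples, all i.i.d. from $D$. We write $\mathrm{err}$ for error under $D$ and $\mathrm{err}_L$ for error on a sample $L$. Throughout, $\epsilon,\delta\in(0,1/2]$.

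We need the following form of the stable compression bound of Bousquet et al. (2020), and we include their argument.

**Lemma 1.** *Let $c\ge1$ be an integer, and let $\Phi$ map sets of examples in the support of $D$ to sets of examples. Suppose that every $L$ is disjoint from $\Phi(L)$ and has a subset $L_0$ of size at most $c$ such that $\Phi(L')=\Phi(L)$ whenever $L_0\subseteq L'\subseteq L$. Then for $L\sim D^m$, with probability at least $1-\delta$,*
$$D(\Phi(L))\le\frac4m\left(c\ln4+\ln\frac1\delta\right).$$

*Proof.* The claim is trivial if $m<2c$. Otherwise split the sample into $2c$ blocks, each of size at least $m/(4c)$. Some union $L'$ of $c$ blocks contains $L_0$. Then $\Phi(L')=\Phi(L)$ avoids the remaining draws, of which there are at least $m/4$. For a fixed choice of $c$ blocks, the probability that $\Phi(L')$ has mass above $\tau$ and avoids the remaining draws is at most $e^{-\tau m/4}$. There are at most $4^c$ choices. □

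### 2.1. The Commonality Graph

The commonality graph $G=G_{\rm com}(U)$ joins two variables if some example of $U$ contains both. It has no edge between $P$ and $N$. Let $T$ be the number of connected components of $G[P]$. The next lemma compares our parameters with $\Lambda$. Its last claim is Lemma 1 of Balcan et al. (2013) with a smaller unlabeled sample.

**Lemma 2.** *We always have $\Lambda\ge|Z|$ and $\Lambda\ge\epsilon n/2$. If $m_u\ge\frac1\epsilon\ln\frac{4^n}\delta$, then $\Lambda\ge T$ with probability at least $1-\delta$.*

*Proof.* The pair $(V\setminus A,\emptyset)$ is incompatible exactly with the examples contained in $A$. If these have mass at most $\epsilon$, the same holds for all subsets of $A$, so $\Lambda\ge|A|$. This applies to $A=Z$. It also applies to some $A$ of size $\lfloor\epsilon n\rfloor$, because a random set of that size contains a given nonempty example with probability at most $\epsilon$. The pairs $(V,\emptyset)$ and $(\emptyset,V)$ show that $\Lambda\ge1$, and hence $\Lambda\ge\epsilon n/2$.

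Moving any collection of components of $G[P]$ into $N$ gives $2^T$ pairs compatible with all of $U$. By a union bound over $C$, with probability at least $1-\delta$ every pair compatible with all of $U$ lies in $C_{D,\chi}(\epsilon)$. □

Our benchmark is the learner of Balcan & Blum (2005) when it is told $Z$. Given a labeled sample $L$, it outputs the union $I_L$ of those components of $G[P]$ that examples of $L$ meet. Put $\mu(L)=\mathrm{err}(I_L)$. The disjunction $I_L$ is correct on $L$ and is determined by one example for each of its components. Lemma 1, applied to its error set, shows that for $L\sim D^m$, with probability at least $1-\delta$,
$$\mu(L)\le\frac4m\left(T\ln4+\ln\frac1\delta\right).\tag{3}$$
(If $T=0$, then $\mu(L)=0$.)

## 3. Semi-supervised Learning

We split the labeled data into independent halves $L_1$ and $L_2$ of size $m=m_l/2$. The first half reduces the $n$ variables to at most $k+1$ features, and the second selects a disjunction of those features. Everything in this section holds for any fixed subset $U$ of the support of $D$. The algorithms need not know $k$, $T$ or $\epsilon_0$. We write
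$$\beta=\frac{24\,(k+\ln(1/\delta))}{m}.$$

### 3.1. Reducing to $k+1$ Features

For a labeled set $L$, let $V_L^+$ and $V_L^-$ be the variables occurring in its positive and negative examples. A *separator* is a set of variables that meets every path in $G$ from $V_L^+$ to $V_L^-$, including paths with one vertex. The set $Z$ is a separator, since a path avoiding it would start in $P$, end in $N$, and use an edge between the two.

We choose a particular minimum separator using the standard flow network. Each variable $v$ gives an arc $v^{\rm in}\to v^{\rm out}$ of capacity one. The following arcs have infinite capacity:

- $u^{\rm out}\to v^{\rm in}$ and $v^{\rm out}\to u^{\rm in}$ for each edge $uv$ of $G$;
- a *source arc* from the source to $v^{\rm in}$ for each $v\in V_L^+$;
- a *sink arc* from $v^{\rm out}$ to the sink for each $v\in V_L^-$.

Let $R$ be the set of nodes reachable from the source in the residual network of a maximum flow. It is the smallest source side of a minimum cut, so it does not depend on the flow chosen (Ford & Fulkerson, 1962). Define
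$$S(L)=\{v: v^{\rm in}\in R,\ v^{\rm out}\notin R\}.$$
This is a minimum separator, and its size is the value of the flow. In particular $|S(L)|\le|Z|\le k$.

We call the components of $G\setminus S(L)$ *pieces*. A piece is *seen* if an example of $L$ meets it. Because $S(L)$ is a separator, all examples of $L$ that meet a given piece have the same label.

> **Algorithm 1** Constructing the features
>
> **Input:** unlabeled set $U$, labeled set $L$
> 1. Set $G=G_{\rm com}(U)$ and $S=S(L)$.
> 2. Let $F_0$ be the union of the pieces seen with a positive label.
> 3. For each $s\in S$, let $F_s$ be the union of $\{s\}$ and all unseen pieces adjacent to $s$.
>
> **Output:** $S$, $F_0$ and $(F_s)_{s\in S}$

For $W\subseteq S$, let $h_W$ be the disjunction $F_0\cup\bigcup_{s\in W}F_s$. We will show that $W^*=S\cap P$ does nearly as well as the learner that is told $Z$. We first check that few examples determine the separator.

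**Lemma 3.** *Every $L$ has a subset $L_0$ of size at most $3k$ such that $S(L')=S(L)$ whenever $L_0\subseteq L'\subseteq L$.*

*Proof.* Let $\kappa=|S(L)|$, and fix a maximum flow $f$ that is a sum of $\kappa$ unit paths. Each path uses one source arc and one sink arc. For each of these arcs, put into $L_0$ an example that creates it.

For each $v\in S(L)$, fix also a simple residual path from the source to $v^{\rm in}$. It avoids the sink, since $f$ is maximum, and only its first arc touches the source. Put into $L_0$ an example that creates this first arc. Then $|L_0|\le3\kappa$.

Now let $L_0\subseteq L'\subseteq L$. The network of $L'$ arises from that of $L$ by deleting source and sink arcs that carry no flow, so $f$ is still a maximum flow. The new residual network is a subgraph of the old one and retains the chosen residual paths. Thus, for every $v\in S(L)$, the node $v^{\rm in}$ remains reachable and $v^{\rm out}$ remains unreachable. Hence $S(L)\subseteq S(L')$, and both sets have size $\kappa$. □

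**Lemma 4.** *Run Algorithm 1 on $L\sim D^m$. With probability at least $1-\delta$, the false positives of $h_{W^*}$ have mass at most $\beta$, and*
$$\mathrm{err}(h_{W^*})\le\mu(L)+\beta.$$
*Moreover, whenever every non-indicator occurs in $L$, we have $F_s\subseteq P$ for all $s\in W^*$.*

*Proof.* Call a piece *mixed* if it meets $Z$. There are at most $k$ mixed pieces, and every other piece lies inside $P$ or inside $N$.

**Exceptional Examples:** Let $\Phi(L)$ consist of the examples $x$ in the support of $D$ that meet a mixed piece not seen with the label $\ell(x)$. No example of $L$ lies in $\Phi(L)$.

Take the set $L_0$ of Lemma 3 and add, for each seen mixed piece, one example of $L$ that meets it. Any $L'$ between this enlarged set and $L$ has the same pieces as $L$. It also sees the same mixed pieces with the same labels, so $\Phi(L')=\Phi(L)$. Lemma 1 with $c=4k$ gives $D(\Phi(L))\le\beta$ with probability at least $1-\delta$.

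It now suffices to show that, outside $\Phi(L)$, the hypothesis $h_{W^*}$ is correct on all negative examples and on all positive examples that meet $I_L$.

**Negative Examples:** Let $x\notin\Phi(L)$ be negative and let $v\in x$, so that $v\notin P$. We show that $v\notin h_{W^*}$.

- If $v\in S$, then the only feature containing $v$ is $F_v$, and $v\notin W^*$.
- If $v$ lies in a mixed piece, then that piece is seen with a negative label. It therefore belongs to no feature.
- Otherwise the piece of $v$ lies inside $N$. No positive example meets it, and it has no neighbor in $W^*\subseteq P$.

**Positive Examples:** Let $x\notin\Phi(L)$ contain a variable $v$ of a component $J$ of $G[P]$ that some example of $L$ meets. We show that $v\in h_{W^*}$.

- If $v\in S$, then $v\in W^*$ and $v\in F_v$.
- If $v$ lies in a mixed piece, then that piece is seen with a positive label, so $v\in F_0$.
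- Otherwise the piece $K$ of $v$ lies inside $J$. If $K$ is seen, then $K\subseteq F_0$. If $K$ is unseen, then $K\ne J$. Since $J$ is connected, $K$ then has a neighbor $s\in J\setminus K$. All neighbors of a piece lie in $S$, so $s\in W^*$ and $K\subseteq F_s$.

**Observed Non-indicators:** If every non-indicator occurs in $L$, then every mixed piece is seen. An unseen piece adjacent to $s\in P$ is therefore unmixed and lies inside $P$. □

We record one consequence of the Chernoff bounds. If an event has probability $p$ and frequency $\hat p$ in $m$ independent trials, then
$$\hat p\le2p+\beta\qquad\text{and}\qquad p\le2\hat p+\beta\tag{4}$$
except with probability $2e^{-m\beta/8}$. Condition on $L_1$. Since $2(2^k+1)e^{-m\beta/8}\le\delta$, with probability at least $1-\delta$ the inequalities (4) hold on $L_2$ for the error sets of all the $h_W$ and for the false positives of $h_{W^*}$.

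### 3.2. Optimal Label Complexity, Efficiently when $k=O(\log n)$

There are only $2^{|S|}$ candidates, so for small $k$ we can try them all.

> **Algorithm 2** Learning by enumeration
>
> **Input:** $U$, $L_1$, $L_2$
> 1. Run Algorithm 1 on $U$ and $L_1$.
> 2. Find $W\subseteq S$ minimizing $\mathrm{err}_{L_2}(h_W)$.
>
> **Output:** $h=h_W$

**Theorem 1.** *Let $D$ be any distribution, and let the target be compatible with $D$ and have at most $k$ non-indicators. Algorithm 2 runs in time $2^k\,\mathrm{poly}(n,m_u,m_l)$. With probability at least $1-2\delta$, its output satisfies*
$$\mathrm{err}(h)\le4\mu(L_1)+7\beta.$$
*In particular, $m_l=O((k+T+\log\frac1\delta)/\epsilon)$ labels give $\mathrm{err}(h)\le\epsilon$ with probability at least $1-3\delta$.*

*Proof.* **Generalization Error:** On the events of Lemma 4 and (4),
$$\mathrm{err}_{L_2}(h)\le\mathrm{err}_{L_2}(h_{W^*})\le2\mu(L_1)+3\beta.$$
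The second inequality of (4) gives the first claim, and (3) then gives the second.

**Running Time:** The algorithm computes one maximum flow and evaluates at most $2^k$ disjunctions. □

Thus, up to constant factors, not knowing the non-indicators costs an additive $(k+\log\frac1\delta)/m$ in error on every distribution.

### 3.3. A Polynomial-Time Algorithm for Every $k$

For larger $k$ we replace enumeration by an approximation algorithm. In *Partial Red-Blue Set Cover* one is given sets of red and blue elements and a number $j$. The task is to choose sets covering at least $j$ blue elements and as few red elements as possible.

**Fact** (Chlamtáč et al., 2023, Theorem 1.3 and Appendix A). *On instances with at most $k$ sets and $m$ elements, Partial Red-Blue Set Cover has a polynomial-time approximation algorithm with ratio $\rho=k^{1/3}\,\mathrm{polylog}(km)$.*

Instances with optimum zero are solved exactly by taking all sets without red elements. If the subroutine is implemented with randomness, we repeat each call and keep the best feasible answer, so that all calls meet the guarantee with probability at least $1-\delta$.

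The ratio applies only to red elements, which will be false positives. By Lemma 4 their mass does not depend on $T$, so $\rho$ will not multiply $T$.

> **Algorithm 3** Learning by approximate covering
>
> **Input:** $U$, $L_1$, $L_2$, parameter $\delta$
> 1. Run Algorithm 1 on $U$ and $L_1$.
> 2. Create an element for each draw in $L_2$ that misses $F_0$. Color it blue if positive and red if negative.
> 3. For each $s\in S$, create the set of elements that meet $F_s$.
> 4. For each feasible $j\ge0$, compute a $\rho$-approximate solution $W_j\subseteq S$ covering at least $j$ blue elements.
>
> **Output:** the hypothesis $h$ among the $h_{W_j}$ with least error on $L_2$

**Theorem 2.** *Let $D$ be any distribution, and let the target be compatible with $D$ and have at most $k$ non-indicators. Algorithm 3 runs in polynomial time. With probability at least $1-3\delta$, its output satisfies*
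$$\mathrm{err}(h)\le4\mu(L_1)+(7+6\rho)\beta.$$
*If $m_l$ is at least the quantity (2), then $\mathrm{err}(h)\le\epsilon$ with probability at least $1-5\delta$.*

*Proof.* **Generalization Error:** Assume the events of Lemma 4 and (4), and that all calls to the subroutine succeed. Suppose that $W^*$ covers $j$ blue and $r$ red elements. Then $W_j$ covers at least $j$ blue and at most $\rho r$ red elements. All candidates agree on examples that meet $F_0$, so
$$\mathrm{err}_{L_2}(h)\le\mathrm{err}_{L_2}(h_{W_j})\le\mathrm{err}_{L_2}(h_{W^*})+\frac{\rho r}m\le2\mu(L_1)+3\beta+\frac{\rho r}m.$$
By (4),
$$\mathrm{err}(h)\le4\mu(L_1)+7\beta+\frac{2\rho r}m.\tag{5}$$
The $r$ red elements are false positives of $h_{W^*}$. Lemma 4 and (4) therefore give $r/m\le3\beta$, which proves the first claim.

**Sample Complexity:** On the event (3), the first summand of (2) makes $4\mu(L_1)+7\beta\le\epsilon/2$. We show that either term of the minimum in (2) makes the last term of (5) at most $\epsilon/2$.

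If $m\ge\frac1{\epsilon_0}\ln\frac k\delta$, then every non-indicator occurs in $L_1$, except with probability $ke^{-\epsilon_0m}\le\delta$. By Lemma 4, $F_s\subseteq P$ for all $s\in W^*$, and so $r=0$.

In general, the last term of (5) is at most
$$6\rho\beta=\frac{k^{1/3}(k+\ln(1/\delta))\,\mathrm{polylog}(km)}m.$$
This is at most $\epsilon/2$ once $m_l$ reaches the second term of the minimum. In all we have excluded five events, each of probability at most $\delta$.

**Running Time:** The algorithm computes one maximum flow and solves at most $m+1$ covering instances of polynomial size. □

## 4. Limits on Label Complexity

### 4.1. Lower Bounds

Neither term in Theorem 1 can be dropped. The first part of the next theorem embeds the classical lower bound of Ehrenfeucht et al. (1989) in our setting.

**Theorem 3.** *Let $U$ be the whole support of $D$, and allow the learner unlimited time and knowledge of $D$.*

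*(a) For all $k,T\ge1$, $\epsilon\le1/16$ and $\delta<1/4$, there is a distribution on which $\Omega((k+T+\log\frac1\delta)/\epsilon)$ labels are needed to learn compatible targets with at most $k$ non-indicators and at most $T$ positive components.*

*(b) Fix any $D$ and compatible target, and define $\mu$ from them. Every learner that uses $m$ labels, even one that knows $Z$, has expected error at least $\frac12\mathbb E_{L\sim D^m}\mu(L)$ on some compatible target obtained by moving components of $G[P]$ into $N$.*

*Proof.* **Part (a):** Use variables $a$ and $b$, variables $p_i,q_i$ for $1\le i\le k$, and variables $u_j$ for $1\le j<T$. Call the $d=k+T-1$ examples $\{p_i,q_i\}$ and $\{u_j\}$ *free*, and give each of them mass $8\epsilon/d$. Spread the remaining mass evenly over the examples $\{a,p_i\}$ and $\{b,q_i\}$.

Put $a\in P$ and $b\in N$. For each $i$, take either $p_i\in P,\ q_i\in Z$ or $p_i\in Z,\ q_i\in N$. Put each $u_j$ in $P$ or in $N$. These targets meet the requirements, realize every labeling of the free examples, and agree elsewhere. Choose one uniformly at random.

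Given the sample, the unseen free examples have independent uniform labels. So with probability at least $1/2$ the learner errs on at least half of them. If $m_l\le d/(32\epsilon)$, Markov's inequality shows that more than $d/2$ free examples are unseen with probability at least $1/2$. The error then exceeds $\epsilon$ with probability at least $1/4$.

Also, all free examples are unseen with probability $(1-8\epsilon)^{m_l}\ge e^{-16\epsilon m_l}$. This forces $m_l\ge\frac1{16\epsilon}\ln\frac1{2\delta}$.

**Part (b):** Every originally positive example meets exactly one component of $G[P]$. Move each component into $N$ independently with probability $1/2$, which preserves compatibility. The labels in $L$ depend only on the components that $L$ meets. Examples meeting any other component have total mass $\mu(L)$, and each is misclassified with probability $1/2$. □

### 4.2. Equivalence with Agnostic Learning

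We next show that the factor $k^{1/3}$ in Theorem 2 cannot be reduced without progress on agnostic learning. For a distribution $Q$ on $\{0,1\}^d\times\{-1,1\}$, let $\mathrm{OPT}(Q)$ be the least error of a monotone disjunction. In this subsection learners may output any efficiently computable classifier, and $\tilde O$ hides factors polylogarithmic in the number $m$ of labeled examples.

**Theorem 4.** *For each $\theta\in[0,1]$, the following are equivalent.*

*(A) There are a polynomial $q$ and a polynomial-time semi-supervised learner with the following guarantee. Given an integer $b\ge1$ in unary, $m$ labeled examples and at least $q(n,m)$ unlabeled examples, it achieves*
$$\mathbb E\big[\mathrm{err}(h)\cdot I[\,|Z|+T\le b\,]\big]=\tilde O(b^{1+\theta}/m)$$
*for every distribution and compatible target.*

*(B) There is a polynomial-time learner that, given $m$ examples from any $Q$ and a number $\eta\ge\mathrm{OPT}(Q)$, has expected error $\tilde O(d^\theta(\eta+d/m))$.*

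*Proof.* **From (B) to (A):** Condition on a set $U$ for which $|Z|+T\le b$, and run Algorithm 1 on half of the labeled examples. Represent each example by the features it meets, padded to $d=b+1$ coordinates. Apply Lemma 4 and (3) with $k=b$ and $\delta=1/m$. Except with probability $2/m$, some monotone disjunction of these coordinates has error at most $\eta=O((b+\log m)/m)$. Running the learner of (B) on the other half gives expected error $\tilde O(b^{1+\theta}/m)$.

**From (A) to (B), the Instance:** Increase $\eta$ if necessary so that $\eta\ge d/m$. We may assume that $\eta\le1/4$, since otherwise the claim is trivial. Put $M=\lfloor d/\eta\rfloor$, so that $4\le M\le m$. To classify a test point, insert it at a uniformly random position $j_0$ among $M-1$ training examples. This gives an i.i.d. list $(x^j,y^j)_{j\le M}$, independent of $j_0$, in which only $y^{j_0}$ is unknown.

Create variables $v_1,\dots,v_d$, and variables $u_j,z_j,w_j$ for $j\le M$. Let $D$ spread mass $1/(2M)$ evenly over the pairs
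$$\{u_j,z_j\},\qquad\{z_j,w_j\},\qquad\{w_j,v_i\}\ \text{ for } x^j_i=1,$$
and spread the rest evenly over the singletons $\{u_j\}$. We can sample from $D$ without knowing any label. Draw a polynomially large $U$ that is big enough for (A) and contains every pair except with probability $1/m$.

**The Target:** Let $f$ be an optimal disjunction for $Q$. Put $v_i\in P$ if $f$ uses coordinate $i$, and $v_i\in Z$ otherwise. Make $w_j$ an indicator of sign $f(x^j)$ and $u_j$ an indicator of sign $y^j$. If these signs agree, give $z_j$ the same sign, and otherwise put $z_j\in Z$. This target is compatible with $D$.

Let $\Delta$ be the number of $j$ with $f(x^j)\ne y^j$. When $U$ contains every pair, each positive component either contains some $v_i$ or equals $\{u_j\}$ for one of these $j$. Hence $|Z|+T\le d+2\Delta$. The variable $\Delta$ is binomial with mean at most $d$, so $\mathbb E\,2^\Delta\le e^d$. Thus $\Delta\le t:=\lceil2d+\log_2m\rceil$ except with probability $1/m$. Set $b=d+2t$.

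**The Prediction:** First imagine running the learner of (A) on $m'=\lfloor M/4\rfloor$ labeled examples from $D$. Its input is independent of $j_0$, and each singleton has mass at least $1/(2M)$. Therefore
$$\Pr\big[h(\{u_{j_0}\})\ne y^{j_0}\big]\le2\,\mathbb E\,\mathrm{err}(h)\le\tilde O(b^{1+\theta}/m')+4/m=\tilde O(d^\theta\eta).$$

Consider the event that all $m'$ labeled draws are singletons other than $\{u_{j_0}\}$. Its probability is at least $1-3m'/(2M)\ge1/2$, and is the same for every list and every $j_0$. Conditioning on it thus preserves their distribution and at most doubles the error probability. We can carry out the conditioned experiment by drawing uniformly from the singletons whose labels we know. Predicting $h(\{u_{j_0}\})$ then proves (B). □

Theorem 2 with $\delta=1/m$ gives (A) for $\theta=1/3$. Any smaller exponent would improve on the ratios of Awasthi et al. (2010) and Chlamtáč et al. (2023), even if it held only for examples with at most two variables.

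## 5. Discussion

Section 3 never uses the assumption that negative examples contain a negative indicator. Theorems 1 and 2 therefore apply to any monotone disjunction $P$ under any distribution, with $Z$ the set of variables outside $P$ that occur in positive examples.

When the target is two-sided, we can also run either algorithm with the labels exchanged. If $T$ is taken to count components of both signs, the two outputs form a pair in $C_{D,\chi}(2\epsilon)$. Unlike the output of the $3^k$-time algorithm of Balcan et al. (2013), this pair need not be exactly consistent and compatible with the sample.

Two questions remain. The first is the best exponent in Theorem 4. Our reduction can create many negative components, so it leaves open whether polynomial-time learning is easier when both signs have few components. The second is whether our bounds survive random classification noise, under which the non-indicators no longer separate the observed labels.
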